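# The exact joint range of the 2-matching bound and other relaxations of the metric TSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** For costs satisfying the triangle inequality, the cost 2M of an optimal 2-matching is at most 4/3 times the fractional 2-matching bound F2M and at most 10/9 times the subtour bound SUBT. Both ratios are known to be tight. We strengthen the second result to $\mathrm{2M}\le\frac49\mathrm{F2M}+\frac23\mathrm{SUBT}$, and construct examples which determine the closure of the set of attainable triples (F2M, 2M, SUBT) exactly. We give equally complete descriptions when either the spanning tree bound MST or the assignment bound AP is added as a fourth value. These require further new inequalities, including $\mathrm{2M}\le\frac23(\mathrm{F2M}+\mathrm{MST})$ and $\mathrm{2M}\le \mathrm{F2M}+\frac12\mathrm{AP}$.

## 1 Introduction

Let $K_n=(V,E)$ be the complete graph on $n\ge3$ nodes. Throughout this paper the edge costs $c$ are *metric*, i.e. they are nonnegative and satisfy the triangle inequality. Write $\delta(W)$ for the set of edges with exactly one end in $W$, and $x(F)$ for $\sum_{e\in F}x_e$. The traveling salesman problem (TSP) asks for the minimum, denoted by TOUR, of $cx$ subject to

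$$x(\delta(v))=2\quad\text{for all }v\in V,\tag{1}$$
$$x(\delta(S))\ge2\quad\text{for all }\emptyset\ne S\subsetneq V,\tag{2}$$
$$0\le x_e\le1\quad\text{for all }e\in E,\tag{3}$$
$$x\text{ integer}.\tag{4}$$

We consider five classical lower bounds on TOUR. Dropping (4) gives the subtour bound SUBT, dropping (2) gives the 2-matching bound 2M, and dropping both gives the fractional 2-matching bound F2M. Keeping only (1) and $x\ge0$ gives the assignment bound AP. Finally, MST is the cost of a minimum spanning tree. It is standard (see [8] for the comparison of MST with SUBT) that

$$\mathrm{AP}\le\mathrm{F2M}\le\min\{\mathrm{2M},\mathrm{SUBT}\},\qquad \mathrm{2M}\le\mathrm{TOUR},$$
$$\mathrm{MST}\le\mathrm{SUBT}\le\mathrm{TOUR}\le2\,\mathrm{MST}.\tag{5}$$

Boyd and Carr [2] asked how close such bounds are to one another. They proved that $\mathrm{2M}\le\frac43\mathrm{F2M}$, and deduced that $\mathrm{2M}\le\frac43\mathrm{SUBT}$. Schalekamp, Williamson and van Zuylen [10] lowered the second constant to $\frac{10}9$, as conjectured in [3]. Neither $\frac43$ nor $\frac{10}9$ can be decreased, so any further improvement has to involve several bounds at once.

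We determine how far such improvements can go. The *joint range* of a list of bounds is the closure of the set of their value vectors, taken over all $n$ and all metric costs. Our main result is that the joint range of (F2M, 2M, SUBT) is exactly the cone

$$\mathrm{F2M}\le\mathrm{2M}\le\tfrac43\mathrm{F2M},\qquad \mathrm{F2M}\le\mathrm{SUBT},\qquad \mathrm{2M}\le\tfrac49\mathrm{F2M}+\tfrac23\mathrm{SUBT}.\tag{6}$$

With MST as a fourth coordinate, the joint range is given by (6) and

$$\mathrm{MST}\le\mathrm{SUBT}\le2\,\mathrm{MST},\qquad \mathrm{2M}\le\tfrac23(\mathrm{F2M}+\mathrm{MST}).\tag{7}$$

With AP as the fourth coordinate instead, it is given by (6) and

$$\mathrm{AP}\le\mathrm{F2M},\qquad \mathrm{2M}\le\mathrm{F2M}+\tfrac12\mathrm{AP},\qquad \mathrm{2M}\le\tfrac16\mathrm{AP}+\tfrac13\mathrm{F2M}+\tfrac23\mathrm{SUBT}.\tag{8}$$

To our knowledge, the last inequalities of (6) and (7) and the last two of (8) are new. The last inequality of (6) implies the theorem of [10]. It also shows that the two known worst cases exclude each other when $\mathrm{2M}>0$: the ratio $\frac{10}9$ forces $\mathrm{F2M}=\mathrm{SUBT}$, whereas the ratio $\frac43$ forces $\mathrm{2M}\le\mathrm{SUBT}$.

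Three of the new inequalities come from a finer result. Add Edmonds' 2-matching constraints to (1) and (3) in order of their number of teeth, and let $\Delta_k$ be the increase in the optimal value due to those with $k$ teeth. We prove that

$$\Delta_1+3\Delta_3+5\Delta_5+\cdots\le\min\{\tfrac13\mathrm{F2M},\ \tfrac12\mathrm{AP}\}.\tag{9}$$

Conversely, every finite nonnegative sequence of gains occurs with every value of F2M that (9) permits. The closest earlier work is that of Goemans [6], who computed the worst-case gain of comb and other inequalities, class by class, for the relaxation of the TSP without degree constraints.

The motivation in [2] was the following well-known conjecture (see [6]).

**Conjecture 1** *For metric costs, $\mathrm{TOUR}\le\frac43\mathrm{SUBT}$.*

Our examples approach $\mathrm{TOUR}=\frac43\mathrm{SUBT}$ at every point of the cone (6). Thus knowing the values F2M and 2M can never sharpen the conjectured bound.

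Section 2 collects properties of the 2-matching polytope, and Section 3 uses them to prove the new inequalities. In Section 4 we construct the examples and prove the main result.

We end this section with three known facts.

* **(F1)** Suppose a multigraph on $V$ has all degrees even and at least three nodes in each component. Then its cost is at least 2M, as one sees by shortcutting an Euler tour of each component [2].
* **(F2)** Every vertex of the polytope (1), (3) is half-integral, and its edges of value $\frac12$ form an even number of node-disjoint odd cycles [1]. We speak of *1-edges*, *half-edges* and *half-cycles*.
* **(F3)** For metric costs, $\mathrm{SUBT}=\min\{cx: x\ge0,\ x\text{ satisfies (2)}\}$ (see [7]).

## 2 The 2-matching polytope

Let $G$ be a multigraph, possibly with loops. A loop counts twice in the degree of its node and lies in no cut. Let $P(G)$ be the set of $x\in[0,1]^{E(G)}$ having degree 2 at every node. Its integer points are the *2-matchings* of $G$.

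For a node set $W$ and a set $T\subseteq\delta(W)$ of odd size, whose edges are called *teeth*, put

$$b_{W,T}(x)=x(\delta(W)\setminus T)+\sum_{e\in T}(1-x_e)=|T|+x(\delta(W))-2x(T).\tag{10}$$

This function is affine, and it is nonnegative on $P(G)$. Edmonds' theorem ([4], and [5] for this generality) states that $x\in P(G)$ is a convex combination of 2-matchings if and only if it satisfies all the *2-matching constraints* $b_{W,T}(x)\ge1$. The following reduction is standard.

**Lemma 2** *Let $x\in P(G)$. If three teeth meet at a node, then $b_{W,T}(x)\ge1$. If exactly two teeth $e,f$ meet at a node $w$, then*
$$b_{W\triangle\{w\},\,T\setminus\{e,f\}}(x)\le b_{W,T}(x).$$
*Hence it suffices to check the constraints in which $T$ is a matching.*

**Proof:** Three teeth at one node contribute at least $3-2=1$ to (10). In the second case, moving $w$ across the cut leaves the other teeth in the cut. The edges entering the cut have total value at most $2-x_e-x_f$, which is what $e$ and $f$ contributed. ∎

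The next proposition extends the parity argument for cubic graphs in [9] and [2, Corollary 3]. Call an edge *fractional* for $z$ if $0<z_e<1$.

**Proposition 3** *Let $z\in P(G)$, with $3z$ integral. If no cut contains exactly one fractional edge, then $z$ is a convex combination of 2-matchings.*

**Proof:** All degrees of $3z$ are even, so $3z(\delta(W))$ is even. By (10), $3b_{W,T}(z)$ is an odd integer. A violated constraint therefore has $b_{W,T}(z)=\frac13$. One edge of the cut then contributes $\frac13$ and the others contribute 0, so exactly one is fractional. ∎

For distinct $p,v,q\in V$, a *detour through $v$* is an additional edge $pq$ of cost $c_{pv}+c_{vq}$. The original edges of $K_n$ are called *direct*.

**Lemma 4** *If $G$ consists of $K_n$ and any number of detours, then every 2-matching of $G$ costs at least* 2M.

**Proof:** Replace each detour in the 2-matching by its two edges. All degrees remain even. A cycle of length two contains a detour, so its nodes become connected to a third node. Now apply (F1). ∎

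## 3 New inequalities

For odd $k\ge1$, let $L_k$ be the minimum of $cx$ over the points of $P(K_n)$ that satisfy all 2-matching constraints with fewer than $k$ teeth. Put $\Delta_k=L_{k+2}-L_k$. Then $L_1=\mathrm{F2M}$, and $L_k=\mathrm{2M}$ for large $k$.

**Theorem 5** *For metric costs, $\sum_{k\text{ odd}}k\Delta_k\le\min\{\frac13\mathrm{F2M},\frac12\mathrm{AP}\}$.*

**Proof:** Choose an odd $N\ge3$ with $L_{N+2}=\mathrm{2M}$. Summation by parts gives

$$\sum_k k\Delta_k=N\cdot\mathrm{2M}-\mathrm{F2M}-2(L_3+L_5+\dots+L_N).\tag{11}$$

Let $x^k$ be optimal for $L_k$. For each node $v$, the restriction of $x^1$ to $\delta(v)$ has entries in $[0,1]$ with sum 2, so it is a convex combination of incidence vectors of pairs of edges. We can thus choose a random pair $\{p_v,q_v\}\subseteq V\setminus\{v\}$ which contains each node $w$ with probability $x^1_{vw}$. Note that

$$\sum_v\mathbb E\,[2(c_{vp_v}+c_{vq_v})]=4\,\mathrm{F2M}.\tag{12}$$

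We use the following observation twice. Suppose that cycles $C$ of a multigraph $G$ have weights $\lambda_C\ge0$, with total weight 1 through each node. Then $y=\sum_C\lambda_C\chi^C$ lies in $P(G)$, and

$$b_{W,T}(y)=|T|+\sum_C\lambda_C\bigl(|C\cap\delta(W)|-2|C\cap T|\bigr).\tag{13}$$

Since a cycle crosses a cut an even number of times, a cycle with at most one tooth contributes a nonnegative term.

**Part 1: the bound $\frac13\mathrm{F2M}$.** Let $y$ be $\frac13$ times the expected sum of the incidence vectors of the triangles $vp_vq_v$. Each node lies in its own triangle and, in expectation, in two others, so the observation applies. By (12) and the triangle inequality, $cy\le\frac43\mathrm{F2M}$. Consider the convex combination

$$z=\tfrac1N\bigl(y+2x^3+2x^5+\dots+2x^N\bigr).\tag{14}$$

Take a constraint whose $t$ teeth form a matching. A triangle contains at most one tooth, so $b_{W,T}(y)\ge t$. If $t\ge N$, then $z$ satisfies the constraint. Otherwise the $(N-t)/2$ points $x^k$ with $t<k\le N$ satisfy it, and so $Nb_{W,T}(z)\ge t+(N-t)=N$. Hence $\mathrm{2M}\le cz$, and (11) is at most $cy-\mathrm{F2M}\le\frac13\mathrm{F2M}$.

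**Part 2: the bound $\frac12\mathrm{AP}$.** Fix a nearest neighbor $\nu(v)\ne v$ of each node $v$. By (1), $\sum_vc_{v\nu(v)}\le\mathrm{AP}$. Call an edge $uu'$ *mutual* if $\nu(u)=u'$ and $\nu(u')=u$. The mutual edges form a matching.

As in [10], we pass to an auxiliary graph with optional nodes, although the graph here is different. Obtain $G$ from $K_n$ as follows.

1. Add one detour $pq$ through $v$ for every pair $\{p,q\}$ and every third node $v$.
2. At each node $v$ on no mutual edge, add a loop of cost $2c_{v\nu(v)}$.
3. Replace each mutual direct edge $uu'$ by a new node $o$ with a loop of cost 0. Join $o$ to each of $u$ and $u'$ by a *short* edge of cost $\frac12c_{uu'}$ and a *long* edge of cost $\frac32c_{uu'}$.

*Every 2-matching of $G$ costs at least* 2M. To see this, replace each detour by its two edges, and each loop at $v\in V$ by two copies of $v\nu(v)$. Discard the loops at new nodes. If two edges at a new node $o$ are used, replace them by two copies of $uu'$ when they lead to the same node, and by one copy otherwise. This gives a multigraph on $V$ with even degrees and no greater cost.

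Call $v\in V$ *lonely* if its cycle in the 2-matching contains no other node of $V$. A cycle with exactly two nodes of $V$ contains a detour, so every node which is not lonely ends up in a component with at least three nodes. A lonely node $v$ ends up joined to $\nu(v)$. If $\nu(v)$ is also lonely, then $\nu(\nu(v))\ne v$, since otherwise a new node would have degree 4. So again the component has at least three nodes, and (F1) applies.

We now define a point $y\in P(G)$. Let $A_v$ be the cycle formed by $vp_v$, $vq_v$ and the detour $p_vq_v$ through $v$. If $vp_v$ or $vq_v$ is mutual, use its two short edges instead, so that $A_v$ has length four. Let $B_v$ be the loop at $v$ if there is one, and otherwise the cycle formed by the short and long edges at $v$. Take
$$\tfrac14\sum_{v\in V}\bigl(\mathbb E\,\chi^{A_v}+\chi^{B_v}\bigr).$$
The total weight through a node of $V$ is $(3+1)/4=1$. Through a new node, the cycles $B_v$ have weight $\frac12$ and the cycles $A_v$ have weight at most $\frac12$. We make up the deficit with the loop at that node, and call the result $y$. By (12), its cost is at most $\mathrm{F2M}+\frac12\mathrm{AP}$.

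Lift each $x^k$ to a point $\hat x^k\in P(G)$ of the same cost. For a mutual edge $uu'$, put $x^k_{uu'}$ on both short edges and $1-x^k_{uu'}$ on the loop at $o$. Keep the values of the other direct edges, and put 0 elsewhere. Define $z$ by (14), using the new $y$ and the lifted points. By (11), it suffices to show that $z$ satisfies every constraint $(W,T)$ of $G$ in which $T$ is a matching.

Let $t=|T|$. Call a mutual edge *critical* if its ends can be named $u,u'$ so that the short edge $uo$ is a tooth and $u'$ also meets a tooth. This second tooth is a direct edge or a detour, because $T$ is a matching. Hence the number $j$ of critical edges satisfies $t-j\ge1$.

A cycle of $y$ with two teeth has length four and passes through the new node of a critical edge. Such cycles have total weight at most $j/2$, and each contributes at least $-2$ times its weight to (13). Therefore

$$b_{W,T}(y)\ge t-j.\tag{15}$$

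We claim that $b_{W,T}(\hat x^k)\ge1$ whenever $k>t-j$. Suppose not. Then every tooth is direct or short, since $\hat x^k$ vanishes on long edges and detours. If a short edge is a tooth, the other short edge at the same new node is not in $\delta(W)$, since together they would contribute 1 to (10). Replacing each short tooth by its mutual edge therefore gives a constraint $(W\cap V,\bar T)$ of $K_n$ with $t$ teeth, and
$$b_{W\cap V,\bar T}(x^k)\le b_{W,T}(\hat x^k)<1.$$

In $\bar T$, each critical edge meets a non-mutual tooth at a node incident with no further tooth. A non-mutual tooth occurs in at most two such pairs, so at least $j/2$ of the pairs are edge-disjoint. Apply Lemma 2 to each of them. We find that $x^k$ violates a constraint with at most $t-j<k$ teeth. This contradiction proves the claim.

If $t-j\ge N$, then (15) gives $b_{W,T}(z)\ge1$. Otherwise the claim applies to at least $(N-t+j)/2$ of the indices $3,5,\dots,N$, and $Nb_{W,T}(z)\ge(t-j)+(N-t+j)=N$. ∎

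**Corollary 6** *For metric costs, inequalities (6) and (8) hold.*

**Proof:** Let $\mu=\min\{\frac13\mathrm{F2M},\frac12\mathrm{AP}\}$. Theorem 5 gives both $\mathrm{2M}-\mathrm{F2M}\le\mu$ and $(L_3-\mathrm{F2M})+3(\mathrm{2M}-L_3)\le\mu$. Constraints (2) and (3) imply the constraints with one tooth, so $L_3\le\mathrm{SUBT}$. Thus $3\cdot\mathrm{2M}\le\mathrm{F2M}+\mu+2\,\mathrm{SUBT}$. The remaining inequalities are in (5). ∎

We turn to spanning trees. The alternating rule in the next lemma is the one commonly used to prove Sekanina's theorem [11] that the cube of a tree is Hamiltonian.

**Lemma 7** *Let $J$ be a tree in $K_n$ with at least three nodes. There is a cycle $R$ through exactly the nodes of $J$, made of direct edges and detours and of cost at most $2c(J)$, in which every direct edge is an edge of $J$ incident with a leaf.*

**Proof:** Root $J$ at a leaf and take a closed depth-first walk. Mark the first visit to each node of even depth and the last visit to each node of odd depth. Join consecutive marked nodes $p,q$ by a detour through a third node of the walk between them if there is one, and by a direct edge otherwise. The cost is at most $2c(J)$.

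A direct edge $pq$ of this cycle belongs to $J$. Suppose neither end is a leaf. The walk reverses only at leaves, so it goes from the marked visit of $p$ to that of $q$ in one step. If this step descends, neither visit is a last visit, so both depths are even. If it ascends, neither is a first visit, so both depths are odd. Both cases are impossible for adjacent nodes. ∎

**Theorem 8** *For metric costs, $\mathrm{2M}\le\frac23(\mathrm{F2M}+\mathrm{MST})$.*

**Proof:** Let $x$ be an optimal vertex of $P(K_n)$. If $x$ is integral, then $\mathrm{2M}=\mathrm{F2M}\le2\,\mathrm{MST}$ and we are done. Otherwise, by (F2), there are at least two half-cycles. Orient each half-cycle cyclically.

Let $J$ be a minimum spanning tree. For a leaf $v$ of $J$, let $\pi(v)$ be its neighbor. Let $Y$ be the set of leaves with $x_{v\pi(v)}=1$. The tree $J'=J-Y$ has at least three nodes. Indeed, $n\ge6$ and each node of $J'$ has at most two tree neighbors in $Y$. For $n=6$ it has at most one, since every node then lies on a half-cycle. Let $R$ be the cycle given by Lemma 7 for $J'$.

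We build an integer vector $m$, starting from $2x+\chi^R$. For each $v\in Y$, put $u=\pi(v)$ and *select* an edge $ua$ as follows. If $u$ meets a second 1-edge besides $uv$, select it. Otherwise select the half-edge leaving $u$. Then decrease $m_{ua}$ by 1, increase $m_{uv}$ by 1, and add a new detour $va$ through $u$ with multiplicity 1.

This operation raises the degree of $v$ by 2, preserves all other degrees, and costs $2c_{uv}$. A half-edge is selected at most once, and a 1-edge at most once from each end. Thus in the end $m\ge\chi^R$, every degree is 6, and the cost of $m$ is at most $2\,\mathrm{F2M}+2\,\mathrm{MST}$.

Detours have multiplicity 1. An edge $v\pi(v)$ with $v\in Y$ is not in $R$, and has multiplicity at most 3. We claim that every other direct edge $e$ has $m_e\le2$. This is clear unless $e\in R$ and $x_e=1$. In that case $e$ is the edge of $J'$ at a leaf $u$ of $J'$. Since $u\notin Y$, it is not a leaf of $J$, so $u=\pi(v)$ for some $v\in Y$. Then $e$ was selected, and the claim follows.

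Hence $z=m/3$ lies in $P(G)$, where $G$ is $K_n$ together with our detours, and all edges of $R$ are fractional. We next find edge-disjoint trails of fractional edges, one from each $v\in Y$ to $V\setminus Y$. Start with the detour $va$ created for $v$, and stop if $a\notin Y$. If $a\in Y$, there are two cases.

**Case 1:** $ua$ is a 1-edge. Continue along $au$. No edge is selected from the end $a$, since $a$ is a leaf. So $ua$ was selected exactly once, and $m_{ua}\in\{1,2\}$. For the same reason, this edge belongs to no other trail.

**Case 2:** $ua$ is a half-edge. Follow its half-cycle from $a$ to the first node outside $Y$, which exists because $u\notin Y$. The edges traversed have their tails in $Y$, so they are neither selected nor in $R$, and have multiplicity 1. Going backward from any of them to the first node outside $Y$ recovers $u$, and hence $v$. So they belong to no other trail.

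Now consider a nonempty cut $\delta(W)$. If it separates two nodes of $J'$, it contains two edges of $R$. Otherwise we may assume $W\subseteq Y$. If $|W|\ge2$, two of the trails cross the cut. If $|W|=1$, the degree equation rules out a single fractional edge. By Proposition 3 and Lemma 4, the cost of $z$ is at least 2M, and the theorem follows. ∎

## 4 Main Result

We first construct examples for the extreme cases of (6)–(8), and then show how to combine them. The examples use zero costs. Adding $\varepsilon$ to every cost changes each value by at most $n\varepsilon$, so the joint ranges are the same for strictly positive costs.

Most of the examples come from a connected graph $H$ with unit edge lengths, whose vertices we call *sites*. A site holds one node (a *single*), two nodes (a *pair*), or any number of nodes from three upward (a *hub*). The cost between two nodes is the distance between their sites. All calculations below, including the error terms, hold uniformly in the sizes of the hubs. We use three observations.

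* **(H1)** 2M is the least size of a multiset of edges of $H$ with even degrees in which every component, isolated sites included, holds at least three nodes. TOUR is obtained by requiring a single component. In one direction, replace edges by shortest paths. In the other, shortcut.
* **(H2)** $\mathrm{MST}=|V(H)|-1$. Summing (2) over the balls around a site shows that SUBT is at least twice the diameter of $H$. If $H$ has no bridge, then $\mathrm{SUBT}\le|E(H)|$ by (F3).
* **(H3)** Suppose there are no pairs, and the singles are the interior sites of internally disjoint paths between hubs, with at most three paths ending at any hub. Then F2M is at most the total length of these paths. To see this, put value 1 along the paths, spread each end edge evenly over its hub, and complete the degrees with equal values inside each hub.

**Small examples.** Let $I_1,I_2,I_3$ consist of a hub adjacent to a single, a pair and a hub, respectively. Their values, listed in Table 1, are immediate once we note that (1) and (3) force $x(\delta(S))\ge2$ when $|S|=2$.

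Let $I_4$ be the path hub–single–single–hub. Let $C_1$ be the 4-cycle obtained from it by making the two hubs adjacent. In both, the edges meeting the singles $u,v$ have total value $4-x_{uv}$, and each costs at least 1. This gives $\mathrm{AP}=2$ and, with (H3), $\mathrm{F2M}=3$. The other values follow from (H1), (H2) and (5).

**Combs.** For odd $k\ge3$, the example $C_k$ has nodes $u_1,\dots,u_k,v_1,\dots,v_k$ and a hub. Put $U=\{u_1,\dots,u_k\}$ and $T=\{u_1v_1,\dots,u_kv_k\}$. Here we define the cost of an edge directly, as the number of the cuts $\delta(U)$ and $\delta(\{u_i,v_i\})$, $1\le i\le k$, which contain it. This metric is the left-hand side of a comb inequality (cf. [6]). For $x\in P(K_n)$,

$$cx=x(\delta(U))+4k-2x(T)=3k+b_{U,T}(x).\tag{16}$$

Thus $\mathrm{F2M}\ge3k$ and $L_{k+2}\ge3k+1$. Starting from the hub, we can visit two teeth on a round trip of cost 6, and one tooth on a round trip of cost 4. Hence $\mathrm{2M}=\mathrm{TOUR}=3k+1$.

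Let $x^*$ have value $\frac12$ on a cycle through the $u_i$ and on a cycle through the $v_i$, and value 1 on $T$ and on a cycle through the hub. By (16), $cx^*=3k$. Suppose $x^*$ violates a constraint $(W,T')$. Then $W$ splits neither half-cycle, since two half-edges would contribute 1. It follows that $T'$ is the set of all 1-edges in $\delta(W)$. The hub cycle supplies an even number of these, so the half-cycles lie on opposite sides, and $T\subseteq T'$. Therefore $L_k=3k$, and

$$\Delta_k=1,\qquad \Delta_j=0\ \text{ for }j\ne k.\tag{17}$$

By Theorem 5, (17) also holds for $C_1$.

Every edge at a node $u_i$ or $v_i$ costs at least 1, and doubling $T$ shows that $\mathrm{AP}=2k$. Likewise $\mathrm{MST}=2k$. For $k=3$, put $\frac12$ on the triangle $U$, put 1 on $T$ and on the edges from the $v_i$ to a fixed hub node, and put 2 on the edges within the hub. This vector satisfies (2) and costs 9, so $\mathrm{SUBT}=9$ by (F3).

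**Three long paths.** Let $\ell$ be a positive multiple of 4, and let $H$ consist of two hubs joined by three internally disjoint paths of length $\ell$. This is the usual graph for the lower bound in Conjecture 1. We vary the number of nodes at its interior sites.

In a multiset as in (H1), the multiplicities along a path all have the same parity, and either zero or two paths are odd. An odd path costs at least $\ell$. In a connected solution an even path omits at most one edge, and so costs at least $2\ell-2$. Together with (H2) and (5), this shows that MST and SUBT are $3\ell+O(1)$ and that TOUR is $4\ell+O(1)$, whatever the interior sites hold.

In the example $\Theta^{\rm pair}$, all interior sites are pairs, so $\mathrm{AP}=0$. Each pair has cut value at least 2, which gives $\mathrm{F2M}\ge3(\ell-1)$. Doubling every other edge gives $\mathrm{2M}\le3\ell$.

In the example $\Theta_q$, the first $q$ interior sites of each path are singles and the rest are hubs. Every edge at a single costs at least 1, so (H3) gives $3q\le\mathrm{AP}\le\mathrm{F2M}\le3(q+1)$. Among any three consecutive edges of the first $q+1$ on a path, a solution of (H1) omits at most one. An even path therefore costs at least $\frac43q-O(1)$. This is attained by doubling those edges except for every third one, as in the patterns of [2]. Hence
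$$\mathrm{2M}=\min\{4q,\ 2\ell+\tfrac43q\}+O(1).$$

| Example | F2M | 2M | SUBT | MST | AP | TOUR |
|---|---|---|---|---|---|---|
| $I_1$ | 2 | 2 | 2 | 1 | 2 | 2 |
| $I_2$ | 2 | 2 | 2 | 1 | 0 | 2 |
| $I_3$ | 0 | 0 | 2 | 1 | 0 | 2 |
| $I_4$ | 3 | 4 | 6 | 3 | 2 | 6 |
| $C_1$ | 3 | 4 | 4 | 3 | 2 | 4 |
| $C_3$ | 9 | 10 | 9 | 6 | 6 | 10 |
| $\Theta^{\rm pair}$ | 3 | 3 | 3 | 3 | 0 | 4 |
| $\Theta_0$ | 0 | 0 | 3 | 3 | 0 | 4 |
| $\Theta_{3\ell/4}$ | 9/4 | 3 | 3 | 3 | 9/4 | 4 |
| $\Theta_{\ell-1}$ | 3 | 10/3 | 3 | 3 | 3 | 4 |

*Table 1: Values of the examples. The last four rows are the limits of the values divided by $\ell$.*

**Lemma 9** *Every nonnegative combination of the rows of Table 1 lies in the joint range of the six quantities. Moreover, every finite nonnegative combination of the sequences $(L_1,L_3,\dots)$ of $I_1$ and the $C_k$ is attained exactly by some metric instance.*

**Proof:** Take finitely many examples on disjoint node sets, with weights $\alpha_i\ge0$, and choose a hub in each. On the union of the node sets, let $c^i$ be the cost function of the $i$th example with all the other nodes added to its chosen hub. Then $c=\sum_i\alpha_ic^i$ is metric.

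Each quantity is the minimum of a linear function over a set which does not depend on the costs. So its value for $c$ is at least the weighted sum of its values for the $c^i$, which are the given examples with one hub enlarged.

For the reverse inequality, take the union of optimal solutions of the original examples. This is feasible for AP, F2M and 2M. It is also feasible for $L_k$: a tooth between two examples contributes 1 to (10), and if there is no such tooth, then some example contains an odd number of the teeth and contributes at least 1. For MST, SUBT and TOUR, also connect the chosen hubs at zero cost, using (F3) for SUBT and shortcuts for TOUR.

Since our calculations do not depend on the hub sizes, the two estimates agree, apart from the $O(1)$ terms of the examples $\Theta$. For these, divide the weight by $\ell$ and let $\ell\to\infty$. ∎

**Theorem 10** *For metric costs:*

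1. *the joint range of* (F2M, 2M, SUBT) *is the cone (6);*
2. *the joint range of* (F2M, 2M, SUBT, MST) *is the cone given by (6) and (7);*
3. *the joint range of* (F2M, 2M, SUBT, AP) *is the cone given by (6) and (8).*

**Proof:** The inequalities hold by (5), Corollary 6 and Theorem 8. Conversely, let $(f,m,s)$ satisfy (6). Put $g=m-f$ and $h=s-f$, so that (6) reads
$$g\ge0,\qquad h\ge0,\qquad f\ge3g,\qquad f\ge9g-6h.$$
Let
$$p_1=(1,1,1),\quad p_2=(9,10,9),\quad p_3=(3,4,4),\quad p_4=(0,0,1),\quad p_5=(3,4,6).$$
Then $(f,m,s)$ equals the nonnegative combination

$$\begin{cases}(f-9g+6h)\,p_1+(g-h)\,p_2+h\,p_3&\text{if }h\le g,\\[2pt] (f-3g)\,p_1+\frac{3g-h}2\,p_3+\frac{h-g}2\,p_5&\text{if }g\le h\le3g,\\[2pt] (f-3g)\,p_1+(h-3g)\,p_4+g\,p_5&\text{if }3g\le h.\end{cases}\tag{18}$$

Up to scaling, $p_1,\dots,p_5$ are the triples of $I_2,C_3,C_1,I_3,I_4$, respectively. Lemma 9 now gives part 1.

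Given $(f,m,s)$, conditions (7) and (8) say, respectively, that
$$\max\{\tfrac12s,\ \tfrac32m-f\}\le\mathrm{MST}\le s,\qquad \max\{2g,\ 6g-4h\}\le\mathrm{AP}\le f.$$
The first maximum changes branch at $h=3g$ and the second at $h=g$. Thus both lower limits are linear on each of the three regions in (18). By Table 1, the examples $I_2,C_3,C_1,I_3,I_4$ attain both lower limits. So the combination (18) of their rows attains them too.

The upper limits are linear on the whole cone. Since $p_5=p_3+2p_4$, it suffices to attain them at $p_1,\dots,p_4$. The rows $\Theta_{\ell-1}$, $\Theta_{3\ell/4}$ and $\Theta_0$ do this at $p_2$, $p_3$ and $p_4$. At $p_1$, use $\Theta^{\rm pair}$ for MST and $I_1$ for AP.

Both ends of each interval, and hence all points between them, are therefore given by nonnegative combinations of rows. Lemma 9 completes the proof. ∎

The same examples show that every coefficient in (9) is best possible.

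**Corollary 11** *Let $d_1,d_3,d_5,\dots$ be nonnegative numbers, of which finitely many are nonzero. There is a metric instance with $\mathrm{F2M}=f$ and $\Delta_k=d_k$ for all odd $k$ if and only if $\sum_kkd_k\le f/3$.*

**Proof:** Necessity is Theorem 5. For sufficiency, combine the examples $C_k$ with weights $d_k$ and $I_1$ with weight $\frac12(f-3\sum_kkd_k)$, and use (17) and Lemma 9. ∎

Finally, we return to the TSP.

**Corollary 12** *For metric costs, the joint range of* (F2M, 2M, SUBT, TOUR) *contains every point satisfying (6) and*
$$\max\{\mathrm{2M},\mathrm{SUBT}\}\le\mathrm{TOUR}\le\tfrac43\mathrm{SUBT}.$$
*It contains no other point if and only if Conjecture 1 is true.*

**Proof:** We argue as in Theorem 10. The lower limit is linear on each region in (18), and is attained by $I_2,C_3,C_1,I_3,I_4$. The upper limit is attained by the four rows $\Theta$. All the listed inequalities other than the conjectured one are valid, which gives the last statement. ∎

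We have not determined the joint range when AP and MST are included together. We also note that Theorem 8 implies $\mathrm{2M}\le\frac23(\mathrm{SUBT}+\mathrm{MST})$. We do not know whether TOUR satisfies the same inequality, which would imply Conjecture 1.
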